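\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Partially symmetric Gaussian $Q=\infty$ neural networks reach only replica-symmetric stationary states in $o(N)$ parallel steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We determine which stationary states can be reached by a network of $N$ neurons with partially symmetric couplings. The couplings consist of one condensed pattern and Gaussian crosstalk of reciprocity $\eta$. The updating rule is arbitrary, provided it sees the crosstalk only through local fields. For the $Q=\infty$ Ising gain function and every $|\eta|<1$, a nearly stationary state of non-vanishing activity found in $o(N)$ parallel steps must obey the replica-symmetric fixed-point equations and their stability condition. Conversely, a suitable rule approximates any stable solution in a number of steps independent of $N$. Thus stationary spin-glass states are out of reach. For $0\le\eta<1$ and a steep gain function all active stationary states are out of reach, whereas at $\eta=1$ a bounded number of steps suffices. These negative results extend to large finite $Q$. For Gaussian Lotka--Volterra systems with $|\eta|<1$ and non-positive mean interaction, the cost of finding a bounded approximate uninvadable equilibrium jumps from $O(1)$ steps to at least order $N$ at the Opper--Diederich--Bunin threshold. An example shows that the main theorem can fail when feedback makes the single-neuron equation multivalued.
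\end{abstract}

\section{Introduction}

In an extremely diluted network with fully asymmetric connections the local field is a signal plus Gaussian noise \cite{DGZ}. Symmetric connections add a feedback term. Boll\'e, Jongen and Shim \cite{BJS} studied this term for $Q$-Ising neurons. They obtained fixed-point equations by assuming that the local field becomes time-independent and that the feedback reduces to a multiple of the neuron's own state. Where the resulting single-neuron equation has several solutions they used a Maxwell construction (see also \cite{SF}). The outcome has the form of a replica-symmetric theory \cite{WS}. This leaves open when a network really comes to rest, and whether these equations then describe it.

The question has a long history for partially symmetric couplings. Hertz, Grinstein and Solla \cite{HGS} and Parisi \cite{P} proposed that asymmetry destroys the spin-glass states and spares the retrieval states. Mean-field calculations and numerical work support the view that even weak asymmetry replaces glassy relaxation by persistent motion \cite{CS,CKLP,MBO,FU}. In a spherical model this is seen even when stable equilibria are exponentially numerous \cite{FPRU}. For random ecosystems a loss of stationarity is predicted at an explicit threshold \cite{OD,Bu}, beyond which exponentially many equilibria are expected \cite{Ros}.

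To our knowledge this picture has not been proved for a nonlinear network with reciprocity close to one. On the positive side, Gueddari, Hachem and Najim \cite{GHN} extended approximate message passing to partially symmetric matrices and identified the Lotka--Volterra equilibrium at weak interaction. On the negative side, Huang and Sellke \cite{HS} showed that Lipschitz and low-degree algorithms miss the strictly stable optima of the Sherrington--Kirkpatrick model. Their result does not concern marginally stable states, which are the ones that symmetric networks are expected to reach. Lower bounds are also known for Lipschitz algorithms solving random polynomial equations \cite{MS}, and for matrix--vector algorithms solving linear problems \cite{BHSW}.

Here we settle the question of reachability for the $Q=\infty$ network with Gaussian crosstalk of any reciprocity $|\eta|<1$. The active stationary states that can be approximated in $o(N)$ steps are exactly those described by stable solutions of the fixed-point equations. The assumption on the feedback made in \cite{BJS} thus becomes a theorem as soon as the symmetry is imperfect. We assume neither that the trajectory converges, nor that the state found is linearly stable, nor that the updating rule is local or continuous. The linear time scale is optimal, because $N$ steps reveal all couplings.

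The proof first reduces an arbitrary rule to a single-site scheme. This uses Gaussian conditioning \cite{Bo}, orthonormalized iterates as in \cite{MW}, and Talagrand's transportation inequality \cite{T}. The main new step shows that the last small increments of the feedback are parallel to those of the state, because any transverse part is at most $|\eta|$ times itself. A backward induction, in the spirit of overlap-gap arguments \cite{Ga,HS}, then carries this to the whole state.

Section~\ref{sec:mod} gives the model and the main statements. Section~\ref{sec:sch} constructs the single-site scheme, and Section~\ref{sec:fix} derives the fixed-point equations from it. Explicit consequences follow in Section~\ref{sec:res}, and Section~\ref{sec:con} lists what remains open. The Appendix contains the constructions of stationary states and a result for small $Q$.

\section{The model}\label{sec:mod}

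For $x,y\in\R^N$ write $\langle x,y\rangle=N^{-1}\sum_ix_iy_i$ and $\|x\|^2=\langle x,x\rangle$. Functions act on vectors coordinatewise. The ordinary Euclidean norm is $|\cdot|$, and the $L^2$ norm of a random variable is $\|\cdot\|_2$. Constants $C$ may change from line to line and do not depend on $N$.

The condensed pattern $\xi$ has i.i.d.\ entries in $[-1,1]$, with $A=\E\xi_i^2>0$. The overlap, the activity and the local field of a state $\sigma\in\R^N$ are
\begin{equation}\label{eq:h}
m(\sigma)=\frac{\langle\xi,\sigma\rangle}{A},\qquad a(\sigma)=\|\sigma\|^2,\qquad
h(\sigma)=\theta\one+\lambda m(\sigma)\xi+\sqrt\alpha\,W\sigma .
\end{equation}
Here $\alpha>0$, and $W$ is a centered Gaussian matrix, independent of $\xi$, with
\[
\E[W_{ij}W_{kl}]=N^{-1}(\delta_{ik}\delta_{jl}+\eta\,\delta_{il}\delta_{jk}).
\]
Its law is invariant under orthogonal conjugation. Its operator norm is at most $3$ outside an event of exponentially small probability. For this and other standard facts on nets and random matrices we refer to \cite{V}.

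The neural network has $\theta=0$ and $\lambda=1$. Then (\ref{eq:h}) is the usual Gaussian substitute for an extremely diluted Hebbian network at load $\alpha$, in which a fraction $\eta$ of the connections is reciprocated. The models of \cite{DGZ} and \cite{BJS} correspond to $\eta=0$ and $\eta=1$. We take (\ref{eq:h}) as the definition of the model.

A gain function $g$ is \emph{admissible} if it is Lipschitz and non-constant, and if there is a finite non-empty set $K$ such that $g'$ exists and is uniformly continuous on each component of $\R\setminus K$. We put $g'=0$ on $K$. The $Q=\infty$ Ising network has the admissible gain function
\[
g_b(x)=\max\{-1,\min\{1,x/2b\}\},\qquad b>0 .
\]
For $Q$ equidistant states in $[-1,1]$ the gain function $g_b^Q$ rounds $g_b$ to the nearest state, so that
\begin{equation}\label{eq:Q}
|g_b^Q-g_b|\le 1/(Q-1).
\end{equation}
A state is \emph{$\varepsilon$-stationary} if $\|\sigma-g(h(\sigma))\|\le\varepsilon$.

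A \emph{procedure} with $T$ steps visits states $x^1,\dots,x^T\in\R^N$. Each $x^t$ is a measurable function of $\xi$, of auxiliary randomness, and of $h(x^1),\dots,h(x^{t-1})$. The pattern and the auxiliary randomness are jointly independent of $W$. The parallel dynamics $x^{t+1}=g(h(x^t))$ is a procedure. So are its versions with damping, memory, noise or a time-dependent gain. Multiplication by the transpose of $W$ is not available.

We now write the fixed-point equations. Let $\chi$ satisfy
\begin{equation}\label{eq:single}
\sup_x\ \alpha\eta\chi\,g'(x)<1 .
\end{equation}
Then the single-neuron equation $s=g(x+\alpha\eta\chi s)$ has a unique solution $s=\tilde g(x)$, and $\tilde g$ is Lipschitz. Put $\tilde h=\theta+\lambda m\xi+\sqrt{\alpha a}\,z$, where $\xi$ now denotes one pattern entry and $z$ is an independent standard normal variable. We call $(m,a,\chi)$ a \emph{stable solution} if $a>0$, condition (\ref{eq:single}) holds, and
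\begin{gather}
m=A^{-1}\E[\xi\tilde g(\tilde h)],\qquad a=\E[\tilde g(\tilde h)^2],\qquad \chi=\E[\tilde g'(\tilde h)],\label{eq:fp}\\
\Lambda\equiv\alpha\,\E[\tilde g'(\tilde h)^2]\le1 .\label{eq:AT}
\end{gather}
Inequality (\ref{eq:AT}) is the de Almeida--Thouless condition.

Let $\nu$ be the law of $(\xi,\tilde h+\alpha\eta\chi\tilde g(\tilde h))$, and let $\nu_\sigma$ be the empirical law of the pairs $(\xi_i,h_i(\sigma))$. We say that $\sigma$ is \emph{$\delta$-close} to the solution if
\[
|m(\sigma)-m|+|a(\sigma)-a|+d_{\rm BL}(\nu_\sigma,\nu)\le\delta ,
\]
where $d_{\rm BL}$ is the bounded Lipschitz distance.

\begin{theorem}\label{th:main}
Let $|\eta|<1$, and let $g$ be admissible and satisfy one of the following conditions:
\begin{itemize}
\item[(a)] $g'$ takes no values other than $0$ and some $L>0$;
\item[(b)] $|\eta|\sqrt\alpha\,\sup|g'|<1$.
\end{itemize}
For every $\delta>0$ there are $\varepsilon,c>0$ and $N_0$ such that, for $N\ge N_0$, every procedure with at most $cN$ steps has the following property with probability at least $1-e^{-cN}$. Each $\varepsilon$-stationary state $\sigma$ that it visits with $\delta\le a(\sigma)\le1/\delta$ is $\delta$-close to a stable solution.
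\end{theorem}

Condition (a) covers $g_b$ for all $\alpha$, $b$ and $|\eta|<1$. The converse is an application of \cite{GHN}, following Bolthausen \cite{Bo}.

\begin{theorem}\label{th:conv}
Let $|\eta|\le1$, let $g$ be admissible and not affine, and fix a stable solution. For every $\varepsilon>0$ there is a procedure, with a number of steps independent of $N$, whose last state is $\varepsilon$-stationary and $\varepsilon$-close to this solution with probability tending to one. If $\Lambda<1$, then $O(\log(1/\varepsilon))$ steps suffice.
\end{theorem}

Conditions (a) and (b) are used only to obtain (\ref{eq:single}), that is, to rule out the regime in which a Maxwell construction would be needed. They cannot simply be dropped.

\begin{theorem}\label{th:ex}
Let $0<\eta<1$, $\alpha=\theta=1$ and $\lambda=0$. There are an increasing piecewise linear gain function with no stable solution and a $\delta>0$ with the following property. For every small $\varepsilon>0$, some procedure finds an $\varepsilon$-stationary state with activity in $[\delta,1/\delta]$ in $O(\varepsilon^{-2}\log(1/\varepsilon))$ steps, with probability tending to one.
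\end{theorem}

\section{Single-site dynamical scheme}\label{sec:sch}

In this section and the next we take $\alpha=1$. This amounts to replacing $g$ by $g(\sqrt\alpha\,\cdot)$, dividing $\theta$ and $\lambda$ by $\sqrt\alpha$, and multiplying $\chi$ by $\sqrt\alpha$.

Consider a procedure with $T\le N$ steps. By Gram--Schmidt we obtain $\langle\cdot,\cdot\rangle$-orthonormal vectors $e_1,\dots,e_T$ with $x^t\in{\rm span}(e_1,\dots,e_t)$. If $x^t$ brings no new direction, we choose $e_t$ by a fixed measurable rule. Let $\G_t$ be generated by $\xi$, the auxiliary randomness and $We_1,\dots,We_t$. Then $e_t$ is $\G_{t-1}$-measurable.

\begin{lemma}\label{lem:rep}
Let $|\eta|<1$. There are standard Gaussian vectors $\zeta_t\in\R^N$, with $\zeta_t$ independent of $\G_{t-1}$ and with $\G_t$ generated by $\G_{t-1}$ and $\zeta_t$, such that the following holds with probability at least $1-e^{-2T}$. For all $x\in{\rm span}(e_1,\dots,e_T)$,
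\begin{equation}\label{eq:rep}
\Big\|Wx-\sum_t\langle e_t,x\rangle\zeta_t-\eta\sum_t\langle\zeta_t,x\rangle e_t\Big\|\le C\sqrt{T/N}\,\|x\| ,
\end{equation}
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Complete $e_1,\dots,e_t$ to a $\G_{t-1}$-measurable orthonormal basis, and write $W_{sr}$ for the entries of $W$ in this basis. Given $\G_{t-1}$, the block $s,r\ge t$ has its unconditioned law. The variables $W_{sr}-\eta W_{rs}$, $s<t\le r$, are i.i.d.\ centered Gaussians of variance $(1-\eta^2)/N$, independent of that block. This follows by induction on $t$: the description is invariant under rotations of the basis vectors with index at least $t$, and revealing column $t$ reproduces it for $t+1$.

Define $\zeta_t$ to agree with $We_t$ in the directions orthogonal to $e_1,\dots,e_t$, and set
\[
\langle e_s,\zeta_t\rangle=\frac{W_{st}-\eta W_{ts}}{\sqrt{1-\eta^2}}\quad(s<t),\qquad
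\langle e_t,\zeta_t\rangle=\frac{W_{tt}}{\sqrt{1+\eta}} .
\]
Given $\G_{t-1}$, this vector is standard Gaussian and carries the same information as $We_t$.

The matrix $\Gamma_{st}=\langle e_s,\zeta_t\rangle1_{s\le t}$ has i.i.d.\ Gaussian entries of variance $1/N$ on and above the diagonal. By a net argument its operator norm is at most $C\sqrt{T/N}$ with the stated probability. The linear map on the left of (\ref{eq:rep}) takes values in ${\rm span}(e_1,\dots,e_T)$. Its $(s,t)$ entry is $(\sqrt{1-\eta^2}-1)\Gamma_{st}$ for $s<t$, is $(\sqrt{1+\eta}-1-\eta)\Gamma_{tt}$ for $s=t$, and is $-\eta\Gamma_{ts}$ for $s>t$. It is therefore a combination, with bounded coefficients, of $\Gamma$, its transpose and its diagonal.
\end{proof}

The two sums in (\ref{eq:rep}) are the Gaussian part and the feedback part of the local field. We want to look at them at one random site, with non-random coefficients.

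A \emph{scheme} consists of a filtration $\F_0\subset\dots\subset\F_T$, a bounded $\F_0$-measurable variable $\vartheta$, a non-random vector $p\in\R^T$, and real random variables $z_t,e_t$ such that
\begin{itemize}
\item $z_t$ is standard normal, $\F_t$-measurable and independent of $\F_{t-1}$;
\item $e_t$ is $\F_{t-1}$-measurable and $\E[e_se_t]=\delta_{st}$.
\end{itemize}
For $v\in\R^T$ write $z(v)=\sum_tv_tz_t$ and $e(v)=\sum_tv_te_t$. The state, the response vector and the field of the scheme are
\begin{equation}\label{eq:scheme}
s=e(p),\qquad q_t=\E[sz_t],\qquad h=\vartheta+z(p)+\eta\,e(q).
\end{equation}

\begin{lemma}\label{lem:red}
Fix $\delta>0$. For each $k\ge2$ let $N=N_k$ be sufficiently large, let $|\eta_k|<1$, and consider a procedure with $T=\lfloor N/k\rfloor+1$ steps and last state $\sigma$. Suppose that $\delta\le a(\sigma)\le1/\delta$ on an event of $\G_T$ of probability at least $e^{-T}$. Then this event has a sub-event $\mathcal E$ with the following properties as $k\to\infty$.
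\begin{itemize}
\item[(i)] The oscillation of $(m(\sigma),a(\sigma),\nu_\sigma)$ over $\mathcal E$ tends to zero.
\item[(ii)] Condition on $\mathcal E$ and choose an independent uniform site $i$. The law of $\xi_i$ tends to the pattern distribution.
\item[(iii)] On this probability space there is a scheme with $\xi_i$ measurable for $\F_0$ and $\vartheta=\theta+\lambda\bar m\xi_i$, where $\bar m$ is a value of $m(\sigma)$ on $\mathcal E$, such that
\[
\|\sigma_i-s\|_2+\|h_i(\sigma)-h\|_2\to0 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Discard the event on which (\ref{eq:rep}) fails. Discard also the event, of probability at most $e^{-2N}$, on which $\|\sum_tv_t\zeta_t\|\le4|v|$ fails for some $v$. On what remains, the vectors
\[
\hat p=(\langle e_t,\sigma\rangle)_{t\le T},\qquad \hat q=(\langle\zeta_t,\sigma\rangle)_{t\le T}
\]
are bounded in Euclidean norm, and $m(\sigma)$ and $\|h(\sigma)\|$ are bounded. In particular $\nu_\sigma$ lies in a fixed compact set.

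Partition the range of $(\hat p,\hat q,m(\sigma),\nu_\sigma)$ into at most $C_k(Ck)^{2T}$ cells of diameter at most $1/k$. Let $\mathcal E$ be the part of the remaining event that corresponds to the most probable cell. This gives (i). For $N_k$ large,
\[
\mathcal D\equiv-\log\Pr(\mathcal E)\le CT\log k=o(N).
\]
Let $p,\bar q,\bar m$ be the values of $\hat p,\hat q,m(\sigma)$ at one point of $\mathcal E$.

From now on we work under the conditioned law, whose relative entropy with respect to the original law is $\mathcal D$. By superadditivity and convexity, the law of $\xi_i$ has relative entropy at most $\mathcal D/N$ with respect to the pattern distribution. Pinsker's inequality gives (ii).

Talagrand's inequality \cite{T} says that a law on $\R^N$ with relative entropy $D$ with respect to the standard Gaussian can be transported to it at mean squared Euclidean cost at most $2D$. The coordinate-by-coordinate increasing rearrangement achieves this, and it depends measurably on the law. Apply it to the law of $\zeta_t$ given $\G_{t-1}$, and call the image $z_t$. Then $z_t$ is standard Gaussian, $\G_t$-measurable and independent of $\G_{t-1}$. The chain rule for relative entropy gives
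\begin{equation}\label{eq:tal}
\sum_t\E\|z_t-\zeta_t\|^2\le2\mathcal D/N\to0 .
\end{equation}

Let $\F_t$ be generated by $\G_t$ and $i$. The $i$-th coordinates of $z_t$ and $e_t$, together with $p$ and $\vartheta$, form a scheme, and $\|\sigma_i-s\|_2\le1/k$. We have
\[
q_t-\bar q_t=\E[(s-\sigma_i)z_{t,i}]+\E\langle\sigma,z_t-\zeta_t\rangle+\E[\hat q_t-\bar q_t].
\]
As vectors in $\R^T$ the three terms tend to zero, by Bessel's inequality, by (\ref{eq:tal}) and by the choice of $\mathcal E$, respectively. Similarly,
\[
\Big\|\sum_t\hat p_t\zeta_{t,i}-z(p)\Big\|_2\le\frac4k+|p|\sqrt{2\mathcal D/N}\to0 .
\]
Inserting these estimates into (\ref{eq:rep}) with $x=\sigma$ proves (iii).
\end{proof}

\section{Fixed-point equations}\label{sec:fix}

In general the feedback $e(q)$ in (\ref{eq:scheme}) depends on the whole history. We show that stationarity forces it to be a multiple of the state $e(p)$.

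\begin{proposition}\label{prop:rigid}
Let $\eta$ and $g$ be as in Theorem~\ref{th:main}, with $\alpha=1$. Consider a sequence of schemes in which $\vartheta$ is uniformly bounded and converges in law, $|p|^2\to a\in(0,\infty)$, and
\[
\varepsilon\equiv\|s-g(h)\|_2\to0 .
\]
Put $\tilde h=\vartheta+z(p)$. There is a number $\chi$ satisfying (\ref{eq:single}) such that, along a subsequence,
\[
\|s-\tilde g(\tilde h)\|_2\to0,\qquad \|h-\tilde h-\eta\chi\tilde g(\tilde h)\|_2\to0 .
\]
Under the limiting law of $\tilde h$ one has $\E\tilde g^2=a$, $\E\tilde g'=\chi$ and $\E(\tilde g')^2\le1$.
\end{proposition}

\begin{proof}
We suppress the index of the sequence and pass to subsequences freely. Write $\E_n=\E[\,\cdot\,|\F_n]$. Let $v^n$ denote $v\in\R^T$ with its first $n$ coordinates replaced by zero. The variables $e_1,\dots,e_{n+1}$ are $\F_n$-measurable, while the $z_t$ with $t>n$ are i.i.d.\ and independent of $\F_n$. With Bessel's inequality this gives
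\begin{gather}
\|e(v)-\E_ne(v)\|_2\le|v^{n+1}|,\qquad |q^n|\le\|s-\E_ns\|_2\le|p^{n+1}|,\label{eq:bes}\\
h=U_n+z(p^n)+\eta\,e(q^{n+1}),\qquad \|h-\E_nh\|_2\le2|p^n| ,\label{eq:split}
\end{gather}
where $U_n$ is $\F_n$-measurable and bounded in $L^2$. We may assume that the law of $h$ converges to some $\mu$.

\medskip\noindent
\emph{Step 1: choice of a small scale.} Along any sequence of indices $n$,
\begin{equation}\label{eq:nojump}
|p^{n+1}|\to0\quad\text{implies}\quad|p^n|\to0 .
\end{equation}
Indeed, by (\ref{eq:bes}) and (\ref{eq:split}), $s$ is then within $o(1)$ in $L^2$ of both $\E_ns$ and $g(U_n+z(p^n))$. The conditional variance of the latter therefore tends to zero in mean. But $\Var g(u+\tau z)$ is continuous and strictly positive for $u\in\R$ and $\tau>0$, and $U_n$ is tight. This forces $|p^n|\to0$.

Let $\Delta=\dist(h,K)$. By the portmanteau theorem we can choose positive $r\ge\varepsilon$, tending to zero so slowly that $\Pr(\Delta\le r)\to\mu(K)$. The same theorem then gives
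\begin{equation}\label{eq:ann}
\Pr(r<\Delta\le r')\to0\quad\text{for every sequence }r'\to0 .
\end{equation}
Let $n_*$ be the largest $n$ with $|p^n|\ge\sqrt r$, and put $\tau=|p^{n_*}|$. By (\ref{eq:nojump}), $\tau\to0$. By construction, $\varepsilon\le r=o(\tau)$.

\medskip\noindent
\emph{Step 2: linearization at this scale.} In Steps 2 and 3 we take $n=n_*$. Write
\[
q^n=\kappa p^n+w,\qquad w\perp p^n,\qquad\omega=|w|/\tau .
\]
Let $Z=(z(p^n)/\tau,\ z(w)/|w|)$, with second component zero if $w=0$. For $F\in L^2$ define the random vector $\partial F=\tau^{-1}\E_n[FZ]\in\R^2$. Put $X=\partial s$, $V=\partial e(w)$ and $H=\partial h$. The operation $\partial$ annihilates $\F_n$-measurable variables. Hence (\ref{eq:bes}), (\ref{eq:split}) and the conditional Bessel inequality give
\begin{equation}\label{eq:XV}
\begin{gathered}
H=(1,0)+\eta\kappa X+\eta V,\\
\E X=(\kappa,\omega),\qquad \E|X|^2\le1,\qquad \E|V|^2\le\omega^2 .
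\end{gathered}
\end{equation}

We need the following fact. \emph{If $\|F-\E_nF\|_2=O(\tau)$ and $F/\tau\to0$ in probability, then $\partial F\to0$ in probability.} Under these assumptions $\E_nF/\tau$ is tight, and so is $\E_n[F^2]/\tau^2$. For every $\beta>0$, two applications of Cauchy--Schwarz give
\[
|\partial F|\le2\beta+\big(\E_n[F^2]/\tau^2\big)^{1/2}\big(8\Pr(|F|>\beta\tau\,|\,\F_n)\big)^{1/4}.
\]
The last factor tends to zero in probability, which proves the fact.

Let $\bar h=\E_nh$, and let $h_K$ be a point of $K$ nearest to $\bar h$. Put
\[
B=\{|\bar h-h_K|\le\sqrt\tau\},\qquad D=g'(\bar h)1_{B^c}.
\]
We apply the fact to the three variables
\[
1_{B^c}\,[s-g(\bar h)-D(h-\bar h)],\qquad 1_B\,[h-h_K],\qquad 1_B\,[s-g(h_K)].
\]
Each is within $O(\tau)$ of its conditional mean in $L^2$. To see that each is $o(\tau)$ in probability, recall that $\|h-\bar h\|_2\le2\tau$ and $\varepsilon=o(\tau)$. Outside an event of vanishing probability the following holds. On $B^c$ the segment from $\bar h$ to $h$ avoids $K$, so uniform continuity of $g'$ applies. On $B$ we have $\Delta=|h-h_K|\le2\sqrt\tau$, and hence $|h-h_K|\le r$ by (\ref{eq:ann}). The third variable is then controlled because $g$ is Lipschitz. We conclude that
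\begin{equation}\label{eq:lin}
X-DH\to0,\qquad 1_BH\to0\qquad\text{in probability.}
\end{equation}

\medskip\noindent
\emph{Step 3: the transverse feedback vanishes.} We may assume that $\kappa\to\chi$, that $\omega$ converges, and that $(X,V,D,1_B)$ converges in law. In this paragraph the same letters denote the limits. The relations (\ref{eq:XV}) persist, with $\chi$ in place of $\kappa$, by uniform integrability and Fatou's lemma. By (\ref{eq:lin}) the vectors $X$ and $H$ are parallel, so
\[
0=\det(H,X)=X_2+\eta\det(V,X).
\]
Taking expectations, we obtain
\begin{equation}\label{eq:key}
\omega=\E X_2\le|\eta|\,\E\big[|V|\,|X|\big]\le|\eta|\,\omega .
\end{equation}
Since $|\eta|<1$, we get $\omega=0$ and $V=0$. On $B$ we would have $X=0$, hence $H=(1,0)$, contrary to (\ref{eq:lin}). So $B$ has probability zero in the limit. Finally $X_1(1-\eta\chi D)=D$, which also shows that $1-\eta\chi D\ne0$ almost surely.

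Return now to the sequence of schemes. We have shown that $|w|=o(\tau)$ and $\Pr(B)\to0$. The event $\{\Delta\le r\}$ lies in $B$ up to vanishing probability, so $\mu(K)=0$. Also $D-g'(h)\to0$ in probability. Thus the function $u=g'/(1-\eta\chi g')$ is defined $\mu$-almost everywhere, and
\begin{equation}\label{eq:u}
\int u\,d\mu=\chi,\qquad\int u^2\,d\mu\le1 .
\end{equation}

This implies (\ref{eq:single}). In case (b) it suffices to note that $|\chi|\le1$. In case (a) put $f=\mu(g'=L)$. If $f=0$, then $\chi=0$. If $f>0$, then $\tilde L=L/(1-\eta\chi L)$ is finite, $\chi=f\tilde L$ and $f\tilde L^2\le1$. Hence
\begin{equation}\label{eq:L}
\frac1{1-\eta\chi L}=1+\eta\chi\tilde L=1+\eta f\tilde L^2\ge1-|\eta|>0 .
\end{equation}

\medskip\noindent
\emph{Step 4: backward induction.} Put $\rho=|w|+\sqrt{r\tau}$, so that $\varepsilon=o(\rho)$ and $\rho=o(\tau)$. Let $d_n=\dist(q^n,\R p^n)$. We know that $d_{n_*}\le\rho$. We claim that, far enough along the sequence, $d_n\le\rho$ for all $0\le n\le n_*$.

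Suppose not. Along a subsequence let $n<n_*$ be the largest index with $d_n>\rho$. Then
\[
q^{n+1}=\kappa'p^{n+1}+v,\qquad|v|\le\rho .
\]
Restricting to the coordinates beyond $n_*$ gives $|\kappa'-\kappa|\tau\le\rho$. So $\kappa'\to\chi$. By (\ref{eq:single}) the maps $\Phi(x)=x-\eta\kappa'g(x)$ are eventually uniformly bi-Lipschitz. Put $G=g\circ\Phi^{-1}$, so that
\begin{equation}\label{eq:G}
g(h)=G(\Phi(h)),\qquad G'(\Phi(x))=\frac{g'(x)}{1-\eta\kappa'g'(x)} .
\end{equation}
We use the second formula also to define $G'$ on $\Phi(K)$.

By (\ref{eq:split}), $h-\eta\kappa's=\psi+\eta\,e(v)$, where $\psi$ is the sum of $z(p^n)$ and an $\F_n$-measurable variable. Hence
\[
\|\Phi(h)-\psi\|_2\le|\eta|\rho+C\varepsilon .
\]
Let $w'$ be the component of $q^n$ orthogonal to $p^n$, and let $Y=z(w')/|w'|$. This standard normal variable is independent of $\psi$, and $\E[sY]=d_n$. Since $\E[G(\psi)Y]=0$, we find
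\begin{equation}\label{eq:dn}
d_n\le\varepsilon+\E\big[(G(\Phi(h))-G(\psi))Y\big]\le\varepsilon+(|\eta|\rho+C\varepsilon)\,\|\bar uY\|_2 ,
\end{equation}
where $\bar u$ is the average of $G'$ over the segment from $\psi$ to $\Phi(h)$.

The length of this segment tends to zero in probability, and $\mu(K)=0$. By (\ref{eq:G}), both $\bar u-u(h)$ and $G'(\psi)-u(h)$ therefore tend to zero in probability. They are bounded, so they also tend to zero in $L^4$. The independence of $Y$ and $\psi$, together with (\ref{eq:u}), now gives
\[
\|\bar uY\|_2=\|G'(\psi)Y\|_2+o(1)=\|G'(\psi)\|_2+o(1)\le1+o(1).
\]
So (\ref{eq:dn}) yields $d_n\le(|\eta|+o(1))\rho<\rho$. This contradiction proves the claim.

\medskip\noindent
\emph{Step 5: conclusion.} For $n=0$ the claim gives $|q-\kappa'p|\le\rho$ for some $\kappa'$, and as before $\kappa'\to\chi$. Thus $\|e(q)-\chi s\|_2\to0$, and so
\[
\|h-\eta\chi g(h)-\tilde h\|_2\to0 .
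\]
Since $g(h)=\tilde g(h-\eta\chi g(h))$ and $\tilde g$ is Lipschitz, the two stated limits follow. The identity $\E s^2=|p|^2$ gives the equation for $a$. The map $x\mapsto x+\eta\chi\tilde g(x)$ sends the limiting law of $\tilde h$ to $\mu$, and its composition with $u$ is $\tilde g'$. The remaining two statements are therefore (\ref{eq:u}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Suppose the theorem fails for some $\delta$, and take $\varepsilon=c=1/k$. For arbitrarily large $N$, some procedure then visits an offending state with probability greater than $e^{-N/k}$. The procedure can recognize such a state, because it knows its field. Adding steps, we may assume that $T=\lfloor N/k\rfloor+1$ and that the offending state is the last one.

Apply Lemma~\ref{lem:red}. Since $g$ is Lipschitz, the resulting schemes satisfy $\|s-g(h)\|_2\to0$. Along a subsequence $\bar m\to m$ and $|p|^2\to a\in[\delta,1/\delta]$, so Proposition~\ref{prop:rigid} applies. Moreover $\E[\xi_i\sigma_i]=A\bar m+o(1)$, which gives the equation for $m$ in (\ref{eq:fp}). Hence $(m,a,\chi)$ is a stable solution.

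The law of $(\xi_i,h_i(\sigma))$ is the average of $\nu_\sigma$ over $\mathcal E$, and it converges to $\nu$. By Lemma~\ref{lem:red}(i), for large $k$ the state $\sigma$ is $\delta$-close to this solution throughout $\mathcal E$. This is a contradiction.
\end{proof}

\section{Explicit results}\label{sec:res}

Call a family of states \emph{out of reach} if there are $\varepsilon,c>0$ such that, for large $N$, every procedure with at most $cN$ steps visits an $\varepsilon$-stationary member of the family with probability at most $e^{-cN}$.

Under condition (a) the function $\tilde g'$ takes the values $0$ and $\tilde L$. With $f=\Pr(\tilde g'(\tilde h)=\tilde L)$, the computation (\ref{eq:L}) shows that a stable solution satisfies
\begin{equation}\label{eq:rel}
\chi=f\tilde L,\qquad\Lambda=\alpha f\tilde L^2,\qquad\tilde L=L(1+\eta\Lambda).
\end{equation}

Consider first the network, with $\theta=0$, $\lambda=1$ and $g=g_b$. Then
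\[
\tilde g=g_{\tilde b},\qquad \tilde b=b-\frac{\alpha\eta\chi}{2}=\frac b{1+\eta\Lambda},
\]
and (\ref{eq:AT}) reads $\alpha(1+\eta)\chi\le2b$. At $\eta=1$, equations (\ref{eq:fp}) are those of \cite{BJS} for $Q=\infty$ and $\tilde b>0$. Theorem~\ref{th:main} shows that the Ising-like regime $\tilde b\le0$ of that paper has no reachable counterpart for $|\eta|<1$. Put
\[
b_0(\alpha)=\min\Big\{\tfrac12,\ \sqrt{\alpha/8}\,\exp\big(-(1+A^{-1/2})^2/\alpha\big)\Big\}.
\]

\begin{corollary}\label{cor:net}
Fix $|\eta|<1$ and $\alpha,b,\delta>0$. There are $m_*>0$ and $Q_0$ such that, in the network with $Q_0\le Q\le\infty$,
\begin{itemize}
\item[(i)] the states with $a(\sigma)\ge\delta$ and $|m(\sigma)|<m_*$ are out of reach;
\item[(ii)] if $\eta\ge0$ and $b<b_0(\alpha)$, all states with $a(\sigma)\ge\delta$ are out of reach.
\end{itemize}
\end{corollary}

\begin{proof}
By (\ref{eq:Q}) it suffices to treat $Q=\infty$. An $\varepsilon$-stationary state has activity at most $(1+\varepsilon)^2$, so the upper bound on $a(\sigma)$ in Theorem~\ref{th:main} is harmless.

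(i) The function $g_{\tilde b}$ is odd and not affine. If $m=0$, the strict Gaussian Poincar\'e inequality gives $a=\Var g_{\tilde b}(\sqrt{\alpha a}\,z)<\Lambda a$. So no stable solution has $m=0$. The stable solutions with $a\ge\delta/2$ form a compact set, since $b/2\le\tilde b\le b/(1-|\eta|)$. On this set $|m|\ge2m_*$ for some $m_*>0$. Apply Theorem~\ref{th:main} with $\min\{\delta/2,m_*,1/4\}$ in place of $\delta$.

(ii) We show that there is no stable solution. One would have $\tilde b\le b$ and $f\le4\tilde b^2/\alpha\le1/2$. Hence $1/2\le1-f\le a\le1$, and also $|\xi m|\le A^{-1/2}$. Bounding the density of $\tilde h$ from below on $(-2\tilde b,2\tilde b)$ gives
\[
\frac{4\tilde b^2}{\alpha}\ge f\ge\frac{4\tilde b}{\sqrt{2\pi\alpha}}\exp\big(-(1+A^{-1/2})^2/\alpha\big).
\]
This contradicts $\tilde b<b_0(\alpha)$.
\end{proof}

Part (i) is a rigorous form, for this model, of the proposal of \cite{HGS,P}: an active network that has come to rest must have a non-zero overlap with the pattern.

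Part (ii) is not caused by a lack of stationary states. Take $\xi_i=\pm1$, $b\le1/4$ and $\|W\|\le3$. If $x\in[-1,1]^N$ and $m(x)\ge3/4$, then $g_b(h_i(x))=\xi_i$ unless $\sqrt\alpha|(Wx)_i|>1/4$. This exception concerns at most $144\alpha N$ sites. For small $\alpha$ the parallel update therefore maps this convex set into itself. By Brouwer's theorem an exact stationary retrieval state exists, and for $b<b_0(\alpha)$ and $0\le\eta<1$ it is out of reach.

The symmetric network behaves in the opposite way. The proof of (ii) shows that it has no stable solution for $b<b_0(\alpha)$ either, but it has an energy function.

\begin{proposition}\label{prop:sym}
Let $\eta=1$, $Q=\infty$ and $b<1/2$. There are $\gamma,\delta>0$ such that, with probability tending to one, the damped dynamics
\[
x^{t+1}=(1-\gamma)x^t+\gamma\,g_b(h(x^t)),\qquad x^1=\xi,
\]
visits an $\varepsilon$-stationary state of activity at least $\delta$ within $O(\varepsilon^{-2})$ steps.
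\end{proposition}

So for a steep gain function the cost of reaching an active stationary state jumps from $O(1)$ to at least order $N$ when the slightest asymmetry is introduced. For small $Q$ we have a result only at weak reciprocity.

\begin{proposition}\label{prop:Q}
Fix a finite $Q\ge2$ and $\alpha,b,\delta>0$. There is $\eta_0>0$ such that for $|\eta|\le\eta_0$ the states of the network with $a(\sigma)\ge\delta$ are out of reach.
\end{proposition}

Finally take $g(x)=x_+=\max\{x,0\}$, $\xi=\one$ and $\theta=1$. The stationary states are then the uninvadable equilibria of the Lotka--Volterra equations
\[
\dot x_i=x_i\big(1-x_i+\lambda\langle\one,x\rangle+\sqrt\alpha\,(Wx)_i\big).
\]
The threshold of \cite{OD,Bu} turns out to be sharp for all procedures.

\begin{corollary}\label{cor:LV}
Let $|\eta|<1$ and $\lambda\le0$. If $\sqrt\alpha<\sqrt2/(1+\eta)$, some procedure finds an $\varepsilon$-stationary state of bounded norm in $O(\log(1/\varepsilon))$ steps, with probability tending to one. If $\sqrt\alpha>\sqrt2/(1+\eta)$, then for every $R$ the states with $\|\sigma\|\le R$ are out of reach.
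\end{corollary}

\begin{proof}
Here $\tilde g(x)=\tilde Lx_+$. Put $y=(1+\lambda m)/\sqrt{\alpha a}$ and $w_j=\E(z+y)_+^j$. Then $f=\Pr(z>-y)$ and $w_2=f+yw_1$. By (\ref{eq:rel}) the fixed-point equations become
\[
\Lambda=f/w_2,\qquad\tilde L=1+\eta\Lambda,\qquad\alpha\tilde L^2w_2=1,\qquad\sqrt{\alpha a}\,(y-\lambda\tilde Lw_1)=1 .
\]
Stability means $y\ge0$, and then $f\ge1/2$. Since $\Lambda/(1+\eta\Lambda)^2$ increases on $[0,1]$,
\[
\frac\alpha2\le\alpha f=\frac{\Lambda}{(1+\eta\Lambda)^2}\le\frac1{(1+\eta)^2}.
\]
Above the threshold there is thus no stable solution. When $\|W\|\le3$, states of small norm are not nearly stationary, because $g(h(0))=\one$. Theorem~\ref{th:main} gives the second claim.

As $y$ runs from $0$ to $\infty$, the quantity $1/(\tilde L^2w_2)$ runs continuously from $2/(1+\eta)^2$ to $0$. Below the threshold it therefore equals $\alpha$ for some $y>0$. Since $\lambda\le0$, the last equation determines $a>0$. This solution has $\Lambda<1$, and Theorem~\ref{th:conv} applies.
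\end{proof}

\section{Concluding remarks}\label{sec:con}

For Gaussian crosstalk with $|\eta|<1$, the fixed-point equations with a single feedback term, together with (\ref{eq:AT}), describe exactly the active stationary states of the $Q=\infty$ network that can be approximated in $o(N)$ steps. At $\eta=1$ this description fails. The difference lies in the factor $|\eta|$ in (\ref{eq:key}) and (\ref{eq:dn}). Theorem~\ref{th:ex} shows that asymmetry does not have this effect for every gain function: feedback can make single neurons bistable, and the resulting hysteresis survives the asymmetry.

Several questions remain. We have not proved the passage from sparse Hebbian couplings to Gaussian ones. The constants $\varepsilon$, $c$ and $Q_0$ come from a compactness argument and are not explicit. The case of small $Q$ with $\eta$ close to one is open, and cycles are not treated. Theorem~\ref{th:conv} uses a rule with one step of memory, so it does not assert that the plain parallel dynamics converges whenever a stable solution exists.

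\section*{Appendix: Complementary proofs}

\subsection*{A1: Reaching a stable solution}

We prove Theorem~\ref{th:conv}. Put $F(u,\xi)=\tilde g(\theta+\lambda m\xi+\sqrt\alpha\,u)$. Let $u^0$ have i.i.d.\ centered Gaussian entries of variance $a$. The procedure is
\[
x^0=0,\qquad x^1=F(u^0,\xi),\qquad x^{t+1}=\tilde g\big(h(x^t)-\alpha\eta\chi\,x^{t-1}\big).
\]
We compare it with the recursion
\[
u^{t}=WF(u^{t-1},\xi)-\eta\,\langle\partial_uF(u^{t-1},\xi),\one\rangle\,F(u^{t-2},\xi),
\]
in which the last term is absent for $t=1$.

The function $F$ is Lipschitz and non-constant in $u$, and $\partial_uF$ is continuous almost everywhere. By \cite[Theorem~1]{GHN}, for fixed $t$ the empirical law of $(\xi,u^1,\dots,u^t)$ converges in quadratic Wasserstein distance to the law of $(\xi,Z_1,\dots,Z_t)$. Here $Z_0$ is distributed as an entry of $u^0$, and $(Z_1,\dots,Z_t)$ is centered Gaussian and independent of $(\xi,Z_0)$, with
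\[
\E[Z_sZ_t]=\E[F(Z_{s-1},\xi)F(Z_{t-1},\xi)].
\]
By (\ref{eq:fp}) each $Z_t$ has variance $a$, the overlaps of the vectors $F(u^t,\xi)$ tend to $m$, and $\langle\partial_uF,\one\rangle\to\sqrt\alpha\chi$. As $\|W\|\le3$, induction on $t$ gives $\|x^t-F(u^{t-1},\xi)\|\to0$.

The covariances $\gamma_t=\E[Z_tZ_{t+1}]$ satisfy $\gamma_0=0$ and $\gamma_{t+1}=\Psi(\gamma_t)$. By the Hermite expansion, $\Psi$ is a power series with non-negative coefficients, with $\Psi(a)=a$ and $\Psi'(a)=\Lambda\le1$. It is strictly convex on $[0,a]$ because $\tilde g$ is not affine. Hence $\gamma_t\uparrow a$ and $a-\gamma_t\le\Lambda^ta$. For $t\ge2$ we have $\|x^{t+1}-x^t\|^2\to2(a-\gamma_t)$. The definition of $\tilde g$ gives
\[
x^{t+1}=g\big(h(x^t)+\alpha\eta\chi(x^{t+1}-x^{t-1})\big).
\]
So the stationarity error of $x^t$ and its distance from the solution are at most $C\sqrt{a-\gamma_{t-1}}+o(1)$. \qed

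\subsection*{A2: The symmetric network}

We prove Proposition~\ref{prop:sym} by the usual descent argument. With probability tending to one, the linear map $h$ is symmetric with norm at most $C$. Put $\mathcal H(x)=b\|x\|^2-\frac12\langle x,h(x)\rangle$ and $v=g_b(h(x))-x$. Since $g_b(h)$ is the projection of $h/2b$ onto $[-1,1]^N$, every $x$ in this cube satisfies $\langle h(x)-2bx,v\rangle\ge2b\|v\|^2$. For small $\gamma$ it follows that
\[
\mathcal H(x+\gamma v)\le\mathcal H(x)-b\gamma\|v\|^2 .
\]
As $\mathcal H$ is bounded on the cube, $\|v\|\le\varepsilon$ occurs within $O(\varepsilon^{-2})$ steps. Finally $\mathcal H(\xi)\to A(b-\frac12)<0$ and $\mathcal H(x)\ge-C\|x\|^2$, so the activity stays bounded below. \qed

\subsection*{A3: Finite $Q$ at weak reciprocity}

We prove Proposition~\ref{prop:Q}, rescaling to $\alpha=1$. If it fails, Lemma~\ref{lem:red} gives a sequence of schemes with $\eta\to0$. Then $h_i(\sigma)$ is within $o(1)$ in $L^2$ of $\tilde h=\vartheta+z(p)$, whose density is bounded. Since $g$ is a bounded step function, $\varepsilon'=\|s-g(\tilde h)\|_2\to0$.

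Let $\tau_n=|p^n|$. There is a constant $c'>0$ such that for all $n<T$
\[
c'\tau_n\le\E\Var\big(g(\tilde h)\,|\,\F_n\big)\le(\tau_{n+1}+\varepsilon')^2 .
\]
The upper bound follows from (\ref{eq:bes}). For the lower bound, suppose first that $\tau_n^2\le|p|^2/2$. Then $\E_n\tilde h$ is within $\tau_n$ of a given jump of $g$ with probability at least a constant times $\tau_n$, and on this event the conditional variance is bounded below. If $\tau_n^2>|p|^2/2$, the mean conditional variance is itself bounded below.

Since $\tau_{n+1}\le\tau_n$, each $\tau_n$ is either at most $4\varepsilon'^2/c'$ or at least $c'/4$. If $\tau_n\ge c'/4$, then $\tau_{n+1}\ge c'/2-\varepsilon'$. For small $\varepsilon'$ the sequence therefore starts in the second range and never leaves it. This contradicts $\tau_T=0$. \qed

\subsection*{A4: A gain function with hysteresis}

We prove Theorem~\ref{th:ex}. Let $\beta\le\eta/24$ be small, and put
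\[
g(x)=\frac x6+\beta\max\{-1,\min\{1,x/\beta^2\}\}.
\]
In a stable solution $\tilde g'>0$, so $\chi>0$. Then $\tilde g'\ge1/6$, and so $\chi\ge1/6$. Since $\sup g'>1/\beta$, this contradicts (\ref{eq:single}). Thus there is no stable solution.

For $d\ge1$ put $R=\sum_{j=0}^d(W/6)^j$ and $M=RW$. For $s\in\{-1,1\}^N$ define
\[
\hat h(s)=R\one+\beta Ms,\qquad\sigma(s)=\hat h(s)/6+\beta s .
\]
Computing these takes $O(d)$ steps. When $\|W\|\le3$ we have $\|M\|\le6$, $1/3\le\|R\one\|\le2$ and $\|h(\sigma(s))-\hat h(s)\|\le2^{1-d}$. In particular, for small $\beta$ the activity of $\sigma(s)$ is bounded above and below.

Call a site $i$ \emph{unsatisfied} if $s_i\hat h_i(s)<\beta^2$. At every other site $\sigma_i(s)=g(\hat h_i(s))$. Start from $s={\rm sign}(R\one)$. In each round flip exactly $\ell_0N$ unsatisfied sites, and stop when there are fewer than that. We show that the process stops within $1/\ell_0$ rounds. Taking $\ell_0$ of order $\varepsilon^2$, with $\ell_0N$ an integer, and $d$ of order $\log(1/\varepsilon)$ then proves the theorem.

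Write $M=\kappa I+M'$ with $\kappa=N^{-1}{\rm tr}\,M$. The following three facts hold with probability tending to one, with absolute constants $C$.

\emph{(1) $\kappa\ge\eta/8$.} By Wick's formula $\E\,{\rm tr}\,W^j\ge0$ for all $j$, and $\E\,{\rm tr}\,W^2\ge\eta N$. The variance of $\kappa$ tends to zero by the Gaussian Poincar\'e inequality.

\emph{(2) For each of the finitely many fractions $\ell=2^j\ell_0\le1$, all $\ell N\times\ell N$ submatrices of $M'$ have norm at most $C\ell^{1/3}$.} The matrix $M'$ is traceless and bounded, and its law is invariant under rotations. By concentration on $SO(N)$ \cite{V}, for fixed unit vectors $x,y$ and given $\|W\|\le3$, the probability that $|\langle x,M'y\rangle|>t$ is at most $2e^{-Nt^2/C}$. A union bound over supports and nets bounds the norms by $C\sqrt{\ell\log(e/\ell)}$.

\emph{(3) Initially at most $C\sqrt\beta N$ sites have $s_i\hat h_i(s)\le\sqrt\beta$.} We call these sites doubtful. The component of $R\one$ orthogonal to $\one$ has a uniform direction, independent of its length and of $\langle\one,R\one\rangle$. Since $\|R\one\|\ge1/3$, at most $C\sqrt\beta N$ entries of $R\one$ lie in $[-2\sqrt\beta,2\sqrt\beta]$. At most $36\beta N$ entries of $\beta Ms$ have modulus at least $\sqrt\beta$.

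Now observe that
\[
s_i\hat h_i(s)=\beta\kappa+s_i\big[(R\one)_i+\beta(M's)_i\big].
\]
Add this identity for the states just before two consecutive flips of $i$. It shows that $(M's)_i$ changes by at least $2\kappa-2\beta\ge\eta/6$ between them. For small $\beta$, it must also change by at least $\eta/6$ before the first flip of a site that is not doubtful.

Let $\ell_1\ge\ell_0$ be a small constant, and suppose the process runs for $2^j$ rounds, where $\ell_1\le2^j\ell_0<2\ell_1$. Consider a dyadic block of rounds containing $\ell N$ flips. Call the $\ell N$ largest entries of the change of $M's$ over this block \emph{large}. By (2) their moduli sum to at most $C\ell^{4/3}N$, and all other entries have modulus at most $C\ell^{1/3}$. Summed over all dyadic blocks, the large entries total at most $C\ell_1^{4/3}N$.

Every interval of rounds is a disjoint union of dyadic blocks, at most two of each length. At a given site, the entries that are not large therefore contribute at most $C\ell_1^{1/3}$ to the change over the interval. This is at most $\eta/12$ if $\ell_1$ is small. So each flip, except the first flip of a doubtful site, uses large entries of total modulus at least $\eta/12$. No entry is used twice, because the intervals belonging to one site are disjoint. Counting the flips gives
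\[
\ell_1\le C\sqrt\beta+C\eta^{-1}\ell_1^{4/3}.
\]
This is false if first $\ell_1$ and then $\beta$ are chosen small, depending only on $\eta$. Hence the process stops within $2\ell_1/\ell_0\le1/\ell_0$ rounds. \qed

\end{document}
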